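# Background Removal in Ptychography: Sharp Uniqueness for Arbitrary Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ptychography, an object is reconstructed from the diffraction patterns of overlapping illuminations. Melnyk and Römer determined which one-dimensional phase objects remain recoverable when the same unknown background is added to every pattern. They left arbitrary objects and two-dimensional images open. We solve the problem for arbitrary complex objects in every dimension, and we allow the background to vary along the scan with $m$ prescribed frequencies. If the window gives access to the diagonals of the lifted object up to order $2m$, the background creates ambiguities only for objects with at most $2m$ Fourier modes, and we characterize these objects exactly. Both occurrences of $2m$ are optimal for every $m$. We also give a direct reconstruction algorithm and a Lipschitz stability estimate. For a static background, the lost information is restored by a closed formula.

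## 1 Introduction

A ptychographic experiment scans a specimen with a localized beam and records a far-field intensity pattern at each position. The detector does not register phases, but neighboring illuminations overlap, and this redundancy makes reconstruction possible. Wigner Distribution Deconvolution (WDD) [1] exploits it directly. A Fourier transform of the data and a division by a known function of the window produce diagonals of the matrix $xx^*$, from which the object $x$ is read off. Uniqueness and stability results of this kind can be found in [2, 3, 4].

In practice, parasitic scattering adds an unknown background to the patterns. Melnyk and Römer [5] observed that a *static* background, one that does not depend on the scan position, destroys only the zeroth Fourier coefficient of each diagonal. Their main result [5, Theorem 12] concerns one-dimensional objects whose entries are known to have modulus one. Outside two explicit families, such an object is determined by the remaining coefficients of the diagonals of order at most two. They raise three further questions: uniqueness for arbitrary objects, uniqueness in two dimensions, and the effect of discarding more frequencies.

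Coefficients are also lost when the ambiguity function of the window has zeros. Subspace completion [6] was designed for this situation, and whether it yields unique recovery is recorded as open in [7, Section 8.1]. Bartusel [8] recovers every signal from its ambiguity function on a wide cross, which requires information on all diagonals and so excludes short windows. In the continuous setting, de Dios Pont, Jaming, Liehr and Taylor [9] show that bounded holes do no harm. A background, however, removes entire lines of the ambiguity function. Some objects then necessarily become ambiguous [2, 8], and the task is to find out which.

This paper answers the three questions of [5] together. Suppose that $m$ frequencies are lost and that the diagonals up to order $2m$ are accessible. Among objects with connected support, in any dimension, we give a necessary and sufficient condition for unique recovery (Theorem 7). It holds whenever the object has at least $2m+1$ nonzero Fourier coefficients, and a direct algorithm then returns the object. For a static background, under the window assumption of [5], the result reads:

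> A non-vanishing complex object, in any dimension, is uniquely recoverable if and only if it has at least three nonzero Fourier coefficients.

Section 2 collects notation and the WDD identity. Section 3 presents the algorithm and the guarantees, which are proved in Section 4. Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Notation and basic properties

Objects are vectors $x\in\mathbb C^G$, where $G=\mathbb Z_d^n$ and $d\ge2$. Put $N=d^n$. Two points of $G$ are neighbors if they differ by $\pm e_i$ for a standard unit vector $e_i$. We write $|j|$ for the resulting graph distance from $j$ to $0$, and $B_r=\{j\in G:|j|\le r\}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ the trace norm. The relation $x\sim y$ means that $x$ and $y$ agree up to a global phase.

Let $\chi_\alpha(k)=e^{2\pi i\alpha\cdot k/d}$ and $\hat x_\alpha=\sum_k x_k\overline{\chi_\alpha(k)}$. The elements of $\Lambda(x)=\operatorname{supp}\hat x$ are the *modes* of $x$. The $j$th *diagonal* of $x$ is $(D_jx)_k=x_k\overline{x_{k+j}}$. It satisfies
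$$
(\widehat{D_jx})_\omega=\frac1N\sum_{\beta\in G}\hat x_{\beta+\omega}\overline{\hat x_\beta}\,\chi_\beta(-j).\tag{1}
$$

Let $I=-I\subset G$ contain $0$. A set is *$I$-connected* if any two of its points are joined, within the set, by steps from $I$. The diagonals $D_jx$, $j\in I$, determine $x$ exactly up to one phase on each $I$-connected component of $\operatorname{supp}x$. Indeed, $D_0x$ gives the magnitudes, and relative phases are passed along a spanning tree of each component. This standard procedure is called *phase propagation*, cf. [4].

Throughout, we fix a set $\Omega\subset G$ with $0\in\Omega=-\Omega$ and put
$$
m=|\Omega|,\qquad V=\operatorname{span}\{\chi_\omega:\omega\in\Omega\}.
$$
The space $V$ is invariant under translation and conjugation. The orthogonal projections onto $V$ and $V^\perp$ are $P$ and $P^\perp$. We need two elementary interpolation facts.

**Lemma 1.** *Any $2m+1$ or fewer of the vectors $u_\alpha=(\chi_\alpha(a))_{a\in B_m}$, with distinct $\alpha\in G$, are linearly independent.*

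*Proof.* The points $z(\beta)=(\chi_\beta(e_i))_{i=1}^n\in\mathbb C^n=\mathbb R^{2n}$ are distinct and lie on a sphere, so no three are collinear. Fix one of the chosen indices $\alpha$, and split the others into at most $m$ groups of size at most two. For each group, take a real affine function that vanishes at its points but not at $z(\alpha)$. The product of these functions, evaluated at $z(\beta)$, has the form $\sum_{a\in B_m}p_a\chi_\beta(a)$. This is a linear functional that annihilates every chosen $u_\beta$ except $u_\alpha$. ∎

**Lemma 2.** *There is a set $T\subset B_{\lfloor m/2\rfloor}$ with $m$ points and diameter at most $m-1$ such that restriction to any translate of $T$ maps $V$ bijectively onto $\mathbb C^m$.*

*Proof.* The vectors $v_k=(\chi_\omega(k))_{\omega\in\Omega}$, $k\in G$, span $\mathbb C^\Omega$. Start from $T=\{0\}$. As long as possible, add a neighbor $k$ of a point of $T$ with $v_k\notin\operatorname{span}\{v_t:t\in T\}$. At the end, this span is invariant under the matrices $\operatorname{diag}(\chi_\omega(e_i))$, so it contains every $v_k$. Thus $(v_t)_{t\in T}$ is a basis, and restriction to $T$ is bijective. By translation invariance, the same holds for all translates.

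The set $T$ is connected. A spanning tree on its $m$ points has diameter at most $m-1$ and a vertex within distance $\lfloor m/2\rfloor$ of all others. Translate this vertex to $0$. ∎

Consequently, there are unique $\lambda_t\in V$ with
$$
f_k=\sum_{t\in T}\lambda_t(k)f_t\qquad(f\in V,\ k\in G).\tag{2}
$$
They are real-valued, because $V$ is invariant under conjugation.

### 2.2 Ptychography and Wigner Distribution Deconvolution

For a known window $w\in\mathbb C^G$, the noise-free intensity at detector pixel $\ell\in G$ and scan position $r\in G$ is
$$
Y(x)_{\ell,r}=\Big|\sum_{k\in G}\overline{\chi_\ell(k)}\,x_{k-r}w_k\Big|^2=\sum_{j,k\in G}\chi_\ell(j)\,(D_jx)_{k-r}(D_jw)_k .
$$
Taking Fourier transforms in both variables gives the WDD identity [1, 3],
$$
\frac1N\sum_{\ell,r\in G}\overline{\chi_j(\ell)}\,\chi_\omega(r)\,Y(x)_{\ell,r}=(\widehat{D_jx})_\omega\,(\widehat{D_jw})_{-\omega}.\tag{3}
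$$
The diagonals that can be deconvolved outside $\Omega$ are indexed by the symmetric set
$$
J=\{j\in G:(\widehat{D_jw})_\omega\ne0\text{ for all }\omega\notin\Omega\}.
$$

**Assumption (A)** with parameter $\gamma$: $\;B_{\gamma-1}\subset J$.

For $n=1$, this follows from Assumption (A) of [5] with the same $\gamma$. If $d\ge2\delta-1$, the window $w_k=2^{-k_1-\dots-k_n}$ supported on $\{0,\dots,\delta-1\}^n$ satisfies it with $\gamma=\delta$. In that case the relevant coefficients are products of geometric sums whose ratios have modulus $1/4$.

## 3 Background noise removal

We study the measurements
$$
\tilde Y_{\ell,r}=Y(x)_{\ell,r}+b_{\ell,r},\qquad b\in\mathbb R^{G\times G},\quad (b_{\ell,r})_{r\in G}\in V\ \text{ for every }\ell.\tag{4}
$$
The static background of [5] is the case $\Omega=\{0\}$. Larger sets describe, for instance, a slow drift or a periodic disturbance.

Two objects are *indistinguishable* if they produce the same $\tilde Y$ with suitable backgrounds. An object $x$ is *uniquely recoverable* if every $y\in\mathbb C^G$ indistinguishable from it satisfies $y\sim x$. In that case $b$ is determined as well. Requiring $b\ge0$ would not change these notions, since a constant can be added to both backgrounds.

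The following is the immediate extension of [5, Proposition 8].

**Proposition 3.** *The measurements (4) determine $P^\perp D_jx$ for all $j\in J$. Conversely, $x$ and $y$ are indistinguishable if $D_jx-D_jy\in V$ for every $j$ with $D_jw\neq0$.*

*Proof.* A real matrix is an admissible background exactly when its transform, as on the left of (3), vanishes for all $j\in G$ and $\omega\notin\Omega$. For the first claim, apply this to $b$ and divide by $(\widehat{D_jw})_{-\omega}$. For the second, apply it to $Y(x)-Y(y)$. ∎

### 3.1 Reconstruction algorithm

Let Assumption (A) hold with $\gamma\ge2m+1$. We work with the *patches* of $x$ and their lifts,
$$
\xi_k=(x_{k+a})_{a\in B_m},\qquad X_k=\xi_k\xi_k^*,\qquad (X_k)_{a,a'}=(D_{a'-a}x)_{k+a}.
$$
As in Prony's method, the span of the patches detects the modes. Since $\sum_k\overline{\chi_\alpha(k)}\,\xi_k=\hat x_\alpha u_\alpha$, we have
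$$
\operatorname{span}\{\xi_k:k\in G\}=\operatorname{span}\{u_\alpha:\alpha\in\Lambda(x)\}.\tag{5}
$$
By Lemma 1, this space has dimension at least $2m+1$ if and only if $x$ has at least $2m+1$ modes.

The first observation is that one clean patch suffices to remove the background everywhere.

**Proposition 4.** *From the vectors $P^\perp D_jx$, $j\in J$, and a single matrix $X_k$ with known $k$, one can compute $D_jx$ for all $j\in J$.*

*Proof.* By Lemma 2, a vector $f$ can be computed from $P^\perp f$ and the values of $f$ on one translate of $T$.

Let $|j|\le m$, and write $j=a'-a$ with $a,a'\in B_{\lceil m/2\rceil}$. For $t\in T$, both $t+a$ and $t+a'$ lie in $B_m$, and $(X_k)_{t+a,t+a'}=(D_jx)_{k+a+t}$. This yields $D_jx$ for $|j|\le m$, and in particular $S=\operatorname{supp}x$.

If some translate of $T$ misses $S$, every diagonal vanishes on it, and we obtain $D_jx$ for all $j\in J$.

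Otherwise, choose $s(l)\in S\cap(l+T)$ for every $l\in G$. For neighbors $l,l'$ we have $|s(l)-s(l')|\le1+(m-1)=m$. Moreover, $|l-s(l)|\le m$ for every $l$. Hence $S$ is $B_m$-connected. Phase propagation gives $x$ up to a global phase, and therefore all its diagonals. ∎

It remains to find one $X_k$. The data provide the matrices $K_k$ with entries $(K_k)_{a,a'}=(P^\perp D_{a'-a}x)_{k+a}$. Each entry of $X_k-K_k$ belongs to $V$ as a function of $k$. By (2), the Hermitian matrices
$$
R_k:=K_k-\sum_{t\in T}\lambda_t(k)K_t=X_k-\sum_{t\in T}\lambda_t(k)X_t\tag{6}
$$
are therefore known. The last sum has its range in a fixed space of dimension at most $m$, and the algorithm projects it away.

---

**Algorithm 1: Recovery of an arbitrary object under background noise**

**Input:** Measurements (4), with Assumption (A) for $\gamma\ge2m+1$.

**Step 1:** Compute $P^\perp D_jx$ for $j\in J$, and the matrices $R_k$. Set $W_0=\{0\}$.

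**Step 2:** For $i=1,\dots,m+1$, let $\Pi_i$ be the orthogonal projection onto $W_{i-1}^\perp$. Choose any $k_i$ with $\Pi_iR_{k_i}\ne0$, and set $W_i=W_{i-1}+\operatorname{ran}R_{k_i}$.

**Step 3:** For each $i$ with $\operatorname{tr}(\Pi_iR_{k_i})>0$, take
$$
R_{k_i}\Pi_iR_{k_i}\big/\operatorname{tr}(\Pi_iR_{k_i})
$$
as a candidate for $X_{k_i}$. Apply Proposition 4 and phase propagation to obtain a vector $y$. Discard the candidate if this procedure breaks down.

**Output:** Any of these $y$ with $P^\perp D_jy=P^\perp D_jx$ for all $j\in J$.

---

After the deconvolution, the number of arithmetic operations is $N$ times a polynomial in $m$ and $|J|$.

### 3.2 Guarantees for arbitrary objects

Let $\Gamma(x)$ be the graph on $\Lambda(x)$ in which $\alpha$ and $\beta$ are adjacent if $\alpha-\beta\notin\Omega$. We call $x$ *exceptional* if at least one of the following holds:

- (i) some $\beta\notin\Lambda(x)$ satisfies $\Lambda(x)\subset\beta+\Omega$;
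- (ii) $\Gamma(x)$ is disconnected;
- (iii) $\Gamma(x)$ is bipartite.

**Theorem 5 (Negative results).**

*(a) An exceptional object has at most $2m$ modes, and it is not uniquely recoverable for any window.*

*(b) Let $d=md'$ with $d'\ge4$ even, and let $\Omega$ be the subgroup generated by $d'e_1$. There are exceptional objects with exactly $2m$ modes. There is also an object with $B_m$-connected support and at least $3m$ modes that is not uniquely recoverable for any window supported in $\{0,\dots,2m-1\}^n$.*

The windows in (b) include the one from Section 2.2, which satisfies Assumption (A) with $\gamma=2m$. With one more diagonal, the background can only confuse objects with very few modes.

**Theorem 6.** *Let Assumption (A) hold with $\gamma\ge2m+1$. Let $x,y\in\mathbb C^G$ satisfy $D_jx-D_jy\in V$ for all $j\in J$. Then at least one of the following holds:*

*(a) $D_jx=D_jy$ for all $j\in J$;*

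*(b) $|\Lambda(x)\cup\Lambda(y)|\le2m$, and*
$$
\hat x_\alpha\overline{\hat x_\beta}=\hat y_\alpha\overline{\hat y_\beta}\qquad\text{whenever }\alpha-\beta\notin\Omega.\tag{7}
$$

This theorem makes no assumption on the objects. It leads to our main result.

**Theorem 7.** *Let Assumption (A) hold with $\gamma\ge2m+1$, and let $x\in\mathbb C^G$ have $J$-connected support. Then $x$ is uniquely recoverable from (4) if and only if it is not exceptional. In particular, $x$ is uniquely recoverable if it has at least $2m+1$ modes, and in this case Algorithm 1 returns $y\sim x$.*

Every non-vanishing object satisfies the support condition. If $J$ contains all $j$ with $D_jw\neq0$, the condition is necessary even without background, so Theorem 7 then decides unique recoverability for every $x\in\mathbb C^G$. By Theorem 5(b), neither occurrence of $2m+1$ can be lowered, for any $m$.

Connectedness and the presence of an odd cycle are the familiar conditions for completing a rank-one Gram matrix, cf. [10]. For $m=1$ they reduce to the classical requirement of three nonzero loadings in one-factor analysis [11]. These criteria would apply directly if all $N$ diagonals were accessible. The new point is Theorem 6, which shows that the diagonals of order at most $2m$ suffice, however large $d$ is.

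**Remark 8 (Gaussian windows).** Zeros caused by the window can be absorbed into $\Omega$. Let $n=1$, let $d\ge2\delta$ be even, and let $w_k=q^{(k-(\delta-1)/2)^2}$ for $0\le k<\delta$, with $q\in(0,1)$ transcendental. This symmetric window violates the assumption of [5].

For $0\le j<\delta$, the coefficient $(\widehat{D_jw})_\omega$ is a nonzero multiple of $\sum_uq^{2u^2}\cos(2\pi u\omega/d)$, where $u$ runs in unit steps from $-(\delta-1-j)/2$ to $(\delta-1-j)/2$. This is a polynomial in $\sqrt q$ with algebraic coefficients, the lowest of which is $1$ or $2\cos(\pi\omega/d)$. It can vanish only for $\omega=d/2$. If $\delta\ge5$, Theorem 7 applies with $\Omega=\{0,d/2\}$. Thus every non-vanishing object with at least five modes is uniquely recoverable under a static background.

We turn to stability. Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of
$$
\Sigma=\frac1N\sum_{k\in G}X_k .
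$$
By (5), $\sigma_{2m+1}>0$ whenever $x$ has at least $2m+1$ modes. Put $L=\max_k\sum_{t\in T}|\lambda_t(k)|\ge1$.

**Theorem 9.** *Let $x$ have at least $2m+1$ modes, and let $y\in\mathbb C^G$ satisfy $\|P^\perp(D_jx-D_jy)\|_\infty\le\varepsilon$ for all $|j|\le2m$. If $\theta:=(m+1)|B_m|\,\varepsilon\le\sigma_{2m+1}/4$, then*
$$
\max_{|j|\le m}\|D_jx-D_jy\|_\infty\le7L\,\frac{\operatorname{tr}\Sigma}{\sigma_{2m+1}}\,\theta .
$$

The transform in (3) preserves the Frobenius norm. So if Assumption (A) holds with $\gamma\ge 2m+1$ and the measurements of $x$ and $y$ differ by $\nu$ in that norm, one can take
$$
\varepsilon=\nu\Big/\Big(\sqrt N\min_{|j|\le2m,\ \omega\notin\Omega}|(\widehat{D_jw})_\omega|\Big).
$$
The size of the background plays no role. Near a non-vanishing object, phase propagation is a smooth function of $D_0x$ and the $D_{e_i}x$, so the object itself is also Lipschitz stable up to a global phase.

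### 3.3 Reconstruction formula and guarantees for a static background

Now let $\Omega=\{0\}$, so that $m=L=1$.

**Corollary 10.** *Let Assumption (A) hold with $\gamma\ge3$, in any dimension.*

*(a) An object with $J$-connected support is uniquely recoverable if and only if it has at least three modes.*

*(b) A phase object, that is, an object with $|x_k|=1$ for all $k$, fails to be unique among phase objects exactly when $x\sim\chi_\alpha$, or*
$$
x=\chi_\alpha\cdot(c+c'\chi_\beta)\quad\text{with}\quad\beta\ne0=2\beta,\quad cc'\ne0,\quad|c|\ne|c'|.
$$

For $n=1$, part (b) gives back the two families of [5, Theorems 11 and 12]. For $n=2$, the diagonals required are among those used in the experiments of [5] with $\gamma=3$.

In the static case $K_k=X_k-\Sigma$, and the entries of $N\Sigma$ are exactly the lost coefficients $(\widehat{D_jx})_0$, $|j|\le2$. They can be restored without any search. For a Hermitian matrix $A$, define its second Newton transformation by
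$$
Q(A)=A^2-(\operatorname{tr}A)A+\tfrac12\big((\operatorname{tr}A)^2-\operatorname{tr}A^2\big)\operatorname{Id}.
$$

**Theorem 11.** *Put $U=\frac1N\sum_kQ(K_k)$ and $H=\frac1N\sum_kK_kQ(K_k)$. The matrix $U$ is invertible if and only if $x$ has at least three modes, and then*
$$
\Sigma=-\tfrac12HU^{-1}.\tag{8}
$$
*In that case, let $M=\max_k\|\xi_k\|_2^2$, and let $\tilde K_k$ be Hermitian matrices with $\|\tilde K_k-K_k\|_1\le\varepsilon\le\sigma_2\sigma_3/(30M)$. Formula (8), applied to the $\tilde K_k$, gives a matrix $\tilde\Sigma$ with*
$$
\|\tilde\Sigma-\Sigma\|\le\frac{87M^2}{\sigma_2\sigma_3}\,\varepsilon .
$$

The matrix $U$ has size at most $(2n+1)\times(2n+1)$ and is computed from the data. Its invertibility certifies the condition of Corollary 10(a).

## 4 Proofs

### 4.1 Proof of Theorem 5

*Part (a).* In case (i), $|\Lambda(x)|\le m$. In case (ii), split $\Lambda(x)$ into two nonempty sets with no edge between them. Each lies in $\alpha+\Omega$ for any $\alpha$ in the other. In case (iii), each nonempty color class lies in $\alpha+\Omega$ for any of its own elements $\alpha$. So $|\Lambda(x)|\le2m$ in all cases.

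We now construct $y\not\sim x$ satisfying (7).

- In case (i), which includes $x=0$, take $y=x+\chi_\beta$.
- In case (ii), change the sign of $\hat x$ on one component.
- In case (iii) with $x\ne0$, multiply $\hat x$ by $2$ on one color class and by $1/2$ on the other.

By (1), condition (7) implies $D_jx-D_jy\in V$ for all $j\in G$. By Proposition 3, $x$ and $y$ are indistinguishable.

*Part (b).* An object whose modes form two cosets of $\Omega$ has a bipartite graph, so it is exceptional with $2m$ modes.

For the second claim, we first describe the phase objects with exactly two modes. Write such an object as $\chi_\alpha\cdot(c+c'\chi_\beta)$ with $cc'\neq0$ and $\beta\ne0$. Then $\operatorname{Re}(\bar cc'\chi_\beta)$ is constant. A line meets a circle in at most two points, so $\chi_\beta$ takes only the values $\pm1$. Hence
$$
2\beta=0,\qquad\operatorname{Re}(\bar cc')=0,\qquad|c|^2+|c'|^2=1.\tag{9}
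$$
In particular, a one-dimensional phase object $f$ with at most two modes has constant ratio $f_{k+2}/f_k$.

We start from a two-valued first diagonal, as in the rank-one case of [5]. Let $z=e^{i\pi/3}$, and define on $\mathbb Z_{d'}$
$$
f=(1,z,z^2,z,\ 1,z,\dots,1,z),\qquad g_k=(-1)^k\overline{f_k},
$$
where the trailing pairs $1,z$ are absent if $d'=4$. Since $f_2/f_0\neq f_3/f_1$, the vector $f$ has at least three modes. Every entry of $D_1f$ is $z$ or $\bar z$, and $D_1g=-\overline{D_1f}$. Therefore
$$
D_0f-D_0g=0,\qquad D_{\pm1}f-D_{\pm1}g\equiv2\operatorname{Re}z=1 .
$$

Set $x_k=f_{k_1/m}$ and $y_k=g_{k_1/m}$ if $m$ divides $k_1$, and $x_k=y_k=0$ otherwise. The support of $x$ is $B_m$-connected. Each mode of $f$ produces $m$ modes of $x$, so $x$ has at least $3m$ modes.

For the windows in question, $D_jw\ne0$ forces $|j_1|<2m$. For these $j$, the difference $D_jx-D_jy$ is the indicator function of $\{k:m\mid k_1\}$ if $j_1=\pm m$, and it is zero otherwise. This indicator function is a nonzero element of $V$. Thus $x$ and $y$ are indistinguishable, and $x\not\sim y$. ∎

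### 4.2 Proof of Theorem 6

We use the following fact:
$$
A=\xi\xi^*-\eta\eta^*\ne0\quad\Longrightarrow\quad\xi,\eta\in\operatorname{ran}A.\tag{10}
$$
If $\xi$ and $\eta$ are independent, choose $p$ with $\xi^*p=1$ and $\eta^*p=0$ to get $Ap=\xi$, and argue likewise for $\eta$. If they are dependent, both are multiples of one vector $v$, and $A$ is a nonzero multiple of $vv^*$.

Let $\eta_k$ be the patches of $y$, and put $A_k=\xi_k\xi_k^*-\eta_k\eta_k^*$.

Suppose that $A_k=0$ for some $k$. Then $x$ and $y$ supply the same input to Proposition 4, and (a) follows.

Suppose now that $A_k\neq0$ for every $k$. Since $B_{2m}\subset J$, every entry of $A_k$ belongs to $V$ as a function of $k$. By (2), $A_k=\sum_{t\in T}\lambda_t(k)A_t$. Together with (10), this gives
$$
\xi_k,\eta_k\in\operatorname{span}\{\xi_t,\eta_t:t\in T\}\qquad\text{for all }k\in G.
$$
The space on the right has dimension at most $2m$. By (5), it contains $u_\alpha$ for all $\alpha\in\Lambda:=\Lambda(x)\cup\Lambda(y)$. Lemma 1 yields $|\Lambda|\le2m$.

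Finally, let $\omega\notin\Omega$. By (1) and the hypothesis,
$$
\sum_{\beta\in\Lambda}\big(\hat x_{\beta+\omega}\overline{\hat x_\beta}-\hat y_{\beta+\omega}\overline{\hat y_\beta}\big)\chi_\beta(-j)=0\qquad(j\in B_m).
$$
By Lemma 1, every bracket vanishes. For $\beta\notin\Lambda$ the bracket vanishes trivially. This proves (7). ∎

### 4.3 Proof of Theorem 7

*Uniqueness.* Exceptional objects are covered by Theorem 5(a). Let $x$ be non-exceptional, and let $y$ be indistinguishable from $x$. By Proposition 3, Theorem 6 applies. In its case (a), phase propagation gives $y\sim x$.

In case (b), put $\rho_\alpha=\hat y_\alpha/\hat x_\alpha$ for $\alpha\in\Lambda(x)$. By (7), $\rho_\alpha\overline{\rho_\beta}=1$ on every edge of $\Gamma(x)$. Going around an odd cycle shows that $|\rho_\alpha|=1$ at its vertices. If $|\rho_\alpha|=1$, then $\rho_\beta=\rho_\alpha$ for every adjacent $\beta$. Since $\Gamma(x)$ is connected, $\rho$ is a unimodular constant.

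For $\beta\notin\Lambda(x)$, the failure of (i) provides $\alpha\in\Lambda(x)$ with $\alpha-\beta\notin\Omega$. Then $\hat y_\alpha\overline{\hat y_\beta}=0$ and $\hat y_\alpha\ne0$, so $\hat y_\beta=0$. Hence $y\sim x$.

*Correctness of Algorithm 1.* Let $x$ have at least $2m+1$ modes. Put
$$
E=\operatorname{span}\{\xi_t:t\in T\},\qquad C_k=\sum_{t\in T}\lambda_t(k)X_t .
$$
Then $\dim E\le m$, $\operatorname{ran}C_k\subset E$, and $R_k=X_k-C_k$ by (6). If $\xi_k\notin E$, there is $p\perp E$ with $\xi_k^*p=1$, and then $R_kp=\xi_k$. Therefore
$$
\xi_k\notin E\quad\Longrightarrow\quad\xi_k\in\operatorname{ran}R_k\ \text{ and }\ \operatorname{ran}C_k\subset\operatorname{ran}R_k.\tag{11}
$$

We first check that Step 2 can be carried out. For $i\le m+1$, the space $W_{i-1}$ lies in $E+\operatorname{span}\{\xi_{k_1},\dots,\xi_{k_{i-1}}\}$, which has dimension at most $2m$. By (5) and Lemma 1, some $\xi_k$ lies outside the latter space. By (11), this $k$ satisfies $\Pi_iR_k\ne0$.

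The $m+2$ spaces $W_0\cap E\subset\dots\subset W_{m+1}\cap E$ have dimension at most $m$. So some $i\in\{1,\dots,m+1\}$ satisfies $W_i\cap E\subset W_{i-1}$. Fix this $i$, and write $k=k_i$.

If $\xi_k$ belonged to $E$, we would have $\operatorname{ran}R_k\subset W_i\cap E\subset W_{i-1}$, contrary to the choice of $k_i$. Hence $\xi_k\notin E$, and (11) gives $\operatorname{ran}C_k\subset W_i\cap E\subset W_{i-1}$. It follows that $0\ne\Pi_iR_k=\Pi_i\xi_k\xi_k^*$, and
$$
\operatorname{tr}(\Pi_iR_k)=\|\Pi_i\xi_k\|_2^2>0,\qquad R_k\Pi_iR_k=(\Pi_iR_k)^*(\Pi_iR_k)=\|\Pi_i\xi_k\|_2^2\,X_k .
$$
Thus the $i$th candidate equals $X_k$, and the resulting $y$ passes the final test.

Conversely, let $y$ be any vector that passes the test. Case (b) of Theorem 6 is excluded by the number of modes of $x$. Hence $D_jy=D_jx$ for all $j\in J$, and $y\sim x$. ∎

### 4.4 Proof of Theorem 9

We need a quantitative form of (10).

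**Lemma 12.** *If $A=\xi\xi^*-\eta\eta^*$ and $\|p\|_2=1$, then*
$$
|p^*\xi|^2\,\|A\|\le\|Ap\|_2\,\big(3\|\xi\|_2^2+2\|A\|\big).
$$

*Proof.* Choose a unit vector $e$ with $|e^*Ae|=\|A\|$. Write $u=p^*\xi$, $v=e^*\xi$ and $A_{pe}=p^*Ae$, and define $A_{pp}$ and $A_{ee}$ likewise. Since $\xi\xi^*-A=\eta\eta^*$,
$$
(|u|^2-A_{pp})(|v|^2-A_{ee})=|u\bar v-A_{pe}|^2 .
$$
Expanding both sides gives
$$
|u|^2A_{ee}=-|v|^2A_{pp}+2\operatorname{Re}(\bar uvA_{pe})+A_{pp}A_{ee}-|A_{pe}|^2 .
$$
Now use $|u|,|v|\le\|\xi\|_2$ and $|A_{pp}|,|A_{pe}|\le\|Ap\|_2\le\|A\|$. ∎

Let $c_j=D_jx-D_jy$ and $\sigma=\sigma_{2m+1}$, and let $A_k$ be as in Section 4.2. The matrix $Z_k$ with entries $(P^\perp c_{a'-a})_{k+a}$ satisfies $\|Z_k\|\le|B_m|\varepsilon$. The entries of $A_k-Z_k$ belong to $V$ as functions of $k$.

Choose a set $T'\subset G$ of $m$ points that maximizes $|\det(\chi_\omega(t))_{\omega\in\Omega,\,t\in T'}|$. By Cramer's rule, (2) holds for $T'$ with coefficients $|\lambda'_t(k)|\le1$. Thus
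$$
A_k=Z_k+\sum_{t\in T'}\lambda_t'(k)(A_t-Z_t).
$$
In the span of the top $2m+1$ eigenvectors of $\Sigma$, choose a unit vector $p$ orthogonal to the $2m$ vectors $\xi_t,\eta_t$, $t\in T'$. Then $p^*\Sigma p\ge\sigma$, and $A_tp=0$ for $t\in T'$. Consequently, $\|A_kp\|_2\le\theta$ for all $k$.

Let $\kappa=\min_k\|A_k\|$. If $\kappa>0$, apply Lemma 12 to each $A_k$, divide by $\|A_k\|$ and average over $k$. This gives
$$
\sigma\le\frac1N\sum_k|p^*\xi_k|^2\le\theta\Big(\frac{3\operatorname{tr}\Sigma}{\kappa}+2\Big).
$$
Since $2\theta\le\sigma/2$, we obtain $\kappa\le6\theta\operatorname{tr}\Sigma/\sigma$. This bound also holds if $\kappa=0$.

Let $|j|\le m$. As in the proof of Proposition 4, a matrix $A_k$ of minimal norm contains the values of $c_j$ on a translate of $T$. On that translate, $|Pc_j|\le\kappa+\varepsilon$. Hence
$$
\|c_j\|_\infty\le L(\kappa+\varepsilon)+\varepsilon\le L(\kappa+\theta)\le7L\,\theta\operatorname{tr}\Sigma/\sigma.\qquad\blacksquare
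$$

**Remark 13.** The power of $\operatorname{tr}\Sigma/\sigma$ cannot be reduced, already for $m=1$. For distinct nonzero $\alpha,\beta$, take
$$
x=1+\tau(\chi_\alpha+\chi_\beta),\qquad y=s+s^{-1}\tau(\chi_\alpha+\chi_\beta).
$$
Then $\varepsilon=2\tau^2|1-s^{-2}|$ is admissible, while $c_0$ has mean $(1-s^2)(1-2\tau^2s^{-2})$. As $s\to1$, the ratio of their moduli tends to $|1-2\tau^2|/(2\tau^2)$. For small $\tau$, both this ratio and $\operatorname{tr}\Sigma/\sigma_3$ are of order $\tau^{-2}$.

### 4.5 Proof of Corollary 10

For $\Omega=\{0\}$, the graph $\Gamma(x)$ is complete, and (i) holds only for $x=0$. So $x$ is exceptional exactly when it has at most two modes. Theorem 7 gives (a).

For (b), only phase objects with one or two modes remain. The characters $\chi_\alpha$ have constant diagonals, so they are mutually indistinguishable.

A phase object with two modes has the form $x=\chi_\alpha\cdot(c+c'\chi_\beta)$ with (9). By Theorem 6, (1) and Proposition 3, the objects indistinguishable from $x$ are exactly the solutions of (7). These are
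$$
y\sim\chi_\alpha\cdot(sc+s^{-1}c'\chi_\beta),\qquad s>0.
$$
By (9), $|y_k|^2=s^2|c|^2+s^{-2}|c'|^2$. This equals $1$ exactly for $s=1$ and $s=|c'|/|c|$. A second phase object therefore exists if and only if $|c|\ne|c'|$. ∎

### 4.6 Proof of Theorem 11

Let $Q(A,A')$ be the symmetric bilinear map with $Q(A,A)=Q(A)$, that is,
$$
2Q(A,A')=AA'+A'A-(\operatorname{tr}A)A'-(\operatorname{tr}A')A+(\operatorname{tr}A\operatorname{tr}A'-\operatorname{tr}AA')\operatorname{Id}.
$$
A matrix $X=\xi\xi^*$ satisfies $X^2=(\operatorname{tr}X)X$ and $X\Sigma X=\operatorname{tr}(X\Sigma)X$. Substituting these identities gives $Q(X)=0$ and $XQ(X,\Sigma)=0$. Since $K_k=X_k-\Sigma$, it follows that
$$
Q(K_k)=Q(\Sigma)-2Q(X_k,\Sigma),\qquad K_kQ(K_k)=K_kQ(\Sigma)+2\Sigma\,Q(X_k,\Sigma).
$$
The $X_k$ have mean $\Sigma$ and the $K_k$ have mean zero. Averaging therefore yields
$$
U=-Q(\Sigma),\qquad H=2\Sigma\,Q(\Sigma)=-2\Sigma U.
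$$

On the $i$th eigenvector of $\Sigma$, the matrix $Q(\Sigma)$ has the eigenvalue
$$
\sum_{l<l',\ \ l,l'\ne i}\sigma_l\sigma_{l'} .
$$
If $\operatorname{rank}\Sigma\le2$, this vanishes for $i=1$. Otherwise it is at least $\sigma_2\sigma_3>0$ for every $i$. By (5) and Lemma 1, $\operatorname{rank}\Sigma\ge3$ exactly when $x$ has at least three modes. This proves the invertibility criterion and (8).

For the error bound, note that $\|Q(A,A')\|\le3\|A\|_1\|A'\|_1$. Moreover, $\|\Sigma\|_1\le M$, $\|K_k\|_1\le2M$ and $\varepsilon\le M$. From $Q(\tilde K_k)-Q(K_k)=Q(\tilde K_k-K_k,\tilde K_k+K_k)$, the perturbed averages satisfy
$$
\|\tilde U-U\|\le15M\varepsilon\le\tfrac12\sigma_2\sigma_3,\qquad\|\tilde H-H\|\le27M^2\varepsilon+30M^2\varepsilon=57M^2\varepsilon .
$$
So $\tilde U$ is invertible, with $\|\tilde U^{-1}\|\le2/(\sigma_2\sigma_3)$. The bound follows from
$$
\tilde\Sigma-\Sigma=-\tfrac12\big((\tilde H-H)+2\Sigma(\tilde U-U)\big)\tilde U^{-1}.\qquad\blacksquare
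$$

## 5 Conclusion and discussion

Once the window resolves the diagonals up to order $2m$, a background with $m$ scan frequencies adds ambiguities only for an explicit class of objects with at most $2m$ modes. No knowledge of the magnitudes is needed, and the dimension plays no role.

Several questions remain. The threshold $\gamma=2m+1$ is optimal in the worst case, but particular sets $\Omega$ or non-vanishing objects may permit fewer diagonals. For $m>1$, the constant $L$ in Theorem 9 can grow with $d$. Algorithm 1 is analyzed only for exact data, and a robust counterpart of formula (8) for varying backgrounds would be useful. Finally, like [5], we use all scan positions, and coarser scans are not covered.
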